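# A short proof of the Phu–Pho theorem on strictly convex quadratic functions with bounded perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\tilde f=f+p$ on a convex set $D\subset\mathbb R^n$, where $f(x)=x^TAx+b^Tx$, the matrix $A$ is symmetric and positive definite with smallest eigenvalue $\lambda$, and $|p|\le s$ for some $s>0$. Put $\gamma^*=2\sqrt{2s/\lambda}$. Phu and Pho proved that $\tilde f$ is strictly outer $\gamma$-convex for $\gamma>\gamma^*$ and that its $\gamma^*$-local minimal solutions are global. They also proved that its global minimal solutions lie within $\gamma^*$ of each other, and within $\gamma^*/2$ of the minimizer of $f$ on $D$ if that exists. We derive all four statements, with the same constants, from one elementary estimate along a segment. The proof uses no derivatives, no lower semicontinuous hulls and no results on roughly convex functions.

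**Keywords** Quadratic function · Bounded perturbation · Outer γ-convexity · Global infimizer · Quadratic growth

**AMS Subject Classification** 52A41 · 90C20 · 90C26

## 1 Introduction

Let $D$ be a nonempty convex subset of the Euclidean space $\mathbb R^n$, closed or not. Fix $b\in\mathbb R^n$ and a symmetric positive definite matrix $A$ with smallest eigenvalue $\lambda$, and set $f(x):=x^TAx+b^Tx$. Let $p:D\to\mathbb R$ be any function with $|p|\le s$ on $D$, where $0<s<+\infty$. We compare the problems

$$(P)\quad \text{minimize } f \text{ on } D,\qquad\qquad (\tilde P)\quad \text{minimize } \tilde f:=f+p \text{ on } D.$$

The term $p$ may stand for rounding errors, or for the gap between a real cost and its quadratic model. Its effect is measured by the length

$$\gamma^*:=2\sqrt{2s/\lambda},\qquad\text{so that}\qquad 2s=\lambda\gamma^{*2}/4. \tag{1.1}$$

As $p$ need not be continuous, several notions of solution are used. Write $B$ and $\bar B$ for open and closed balls. Lower limits are taken within $D$, with the limit point itself admitted. A point $x^*\in D$ is called

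- a *$\gamma^*$-minimizer* if $\tilde f(x^*)=\inf_{\bar B(x^*,\gamma^*)\cap D}\tilde f$;
- a *global minimizer* if $\tilde f(x^*)=\inf_D\tilde f$;
- a *local $\gamma^*$-infimizer* if $\liminf_{x\to x^*}\tilde f(x)=\inf_{B(x^*,\gamma^*+\varepsilon)\cap D}\tilde f$ for some $\varepsilon>0$;
- a *global infimizer* if $\liminf_{x\to x^*}\tilde f(x)=\inf_D\tilde f$.

Global minimizers are in particular global infimizers. Outer $\gamma$-convexity is recalled in Section 2. The main result of Phu and Pho (2010), contained in their Propositions 2.2 and 3.1–3.4, reads as follows.

**Theorem** *Under the above assumptions:*

(A) *$\tilde f$ is outer $\gamma$-convex for $\gamma\ge\gamma^*$ and strictly outer $\gamma$-convex for $\gamma>\gamma^*$.*

(B) *Every $\gamma^*$-minimizer is a global minimizer, and every local $\gamma^*$-infimizer is a global infimizer.*

(C) *Any two global infimizers are at distance at most $\gamma^*$.*

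(D) *If $(P)$ has a minimizer, then every global infimizer is within $\gamma^*/2$ of it.*

The original proof treats these parts by different means. For (A), it computes a convexity modulus in an eigenbasis of $A$ and invokes two propositions of Phu (2007). Part (B) is quoted from the theory of Phu and An (1999). Part (C) combines a result of Phu (2003) with a passage to the lower semicontinuous hull of $p$. Part (D) uses a directional derivative and a reflection.

Our simplification is to keep track of the *margin* by which $\tilde f$ satisfies Jensen's inequality. In Section 2 we bound this margin from below and read off (A). In Section 3 the same bound, taken at one point of the segment, gives a growth inequality of the form

$$\tilde f(y)\ge\mu+\lambda d(d-\gamma^*),\qquad d=\|y-x^*\|>\gamma^*,$$

around any $\gamma^*$-minimizer or local $\gamma^*$-infimizer $x^*$, where $\mu$ is the infimum of $\tilde f$ on $\bar B(x^*,\gamma^*)\cap D$. This inequality contains (B) and (C), and its case $p=0$ gives (D). Section 4 recovers the applications made by Phu and Pho.

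The ingredients are familiar. Inequality (2.4) below is strong convexity in the sense of Polyak (1966). Asking for Jensen's inequality only away from the ends of a segment is an idea of Hu, Klee and Larman (1989). Testing a ball-constrained minimum at a point a fixed distance along a segment is also standard; see, for instance, the proof of Theorem 4.2 in Abdikarimova, Mahran and Richtárik (2026), where the objective is convex and the iterates are perturbed. Finally, the step from quadratic growth to a bound like (D) is classical (Bonnans and Shapiro 2000, Section 4.4). For (D) taken alone, that textbook argument is as short as ours. The gain claimed here concerns the theorem as a whole.

Related results appear in Phu (2010) and Phu and Pho (2012). We have not had access to the full texts of these two papers, so our detailed comparison is with Phu and Pho (2010).

## 2 Outer γ-convexity of the perturbed function

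For $x,y\in D$ and $t\in[0,1]$, put $x_t:=(1-t)x+ty$. Let $\gamma>0$. Following Phu and An (1999) and Phu and Pho (2010), we call $\tilde f$ *outer $\gamma$-convex* if, whenever $\|y-x\|>\gamma$, some closed set $\Lambda$ with $\{0,1\}\subset\Lambda\subset[0,1]$ satisfies

$$[x,y]\subset\{x_t\mid t\in\Lambda\}+\bar B(0,\gamma/2) \tag{2.1}$$

and

$$\tilde f(x_t)\le(1-t)\tilde f(x)+t\tilde f(y)\quad\text{for all } t\in\Lambda. \tag{2.2}$$

We call it *strictly outer $\gamma$-convex* if $\Lambda$ can be chosen so that (2.2) is strict for $t\in\Lambda\setminus\{0,1\}$.

The whole proof rests on the next estimate.

**Proposition 2.1** *Let $x,y\in D$ with $d:=\|y-x\|>\gamma^*$, and put $\tau:=\gamma^*/(2d)<1/2$. Then*

$$(1-t)\tilde f(x)+t\tilde f(y)-\tilde f(x_t)\ \ge\ \tau\lambda d(d-\gamma^*)\ >\ 0\quad\text{for all } t\in[\tau,1-\tau]. \tag{2.3}$$

*Proof* Expanding the quadratic form gives

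$$(1-t)f(x)+tf(y)-f(x_t)=t(1-t)(y-x)^TA(y-x)\ge\lambda t(1-t)d^2. \tag{2.4}$$

With $p$ in place of $f$, the left-hand side is at least $-2s$, which equals $-\lambda\tau^2d^2$ by (1.1). Add the two bounds and use $t(1-t)\ge\tau(1-\tau)$. The sum is at least $\lambda\tau(1-2\tau)d^2=\tau\lambda d(d-\gamma^*)$. □

**Proposition 2.2** *For every $\gamma\ge\gamma^*$, the function $\tilde f$ is strictly outer $\gamma$-convex, and hence outer $\gamma$-convex.*

*Proof* Given $x,y\in D$ with $\|y-x\|>\gamma$, take $\Lambda:=\{0,1\}\cup[\tau,1-\tau]$. Each $x_t$ with $t\notin\Lambda$ is within $\tau d=\gamma^*/2\le\gamma/2$ of $x$ or $y$, so (2.1) holds. Relation (2.2) is an equality for $t\in\{0,1\}$, and by (2.3) it holds strictly on the rest of $\Lambda$. □

This proves (A). It also gives strictness at $\gamma=\gamma^*$, which Phu and Pho (2010) mention without proof.

## 3 Global infimizers

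For $x^*\in D$, consider the condition

$$\liminf_{x\to x^*}\tilde f(x)\ \le\ \mu:=\inf_{\bar B(x^*,\gamma^*)\cap D}\tilde f. \tag{3.1}$$

Both sides are finite, since $\tilde f$ is bounded on bounded subsets of $D$. Each of the four kinds of solution defined in Section 1 satisfies (3.1), directly from its definition. One argument therefore serves for all of them.

**Proposition 3.1** *If $x^*\in D$ satisfies (3.1), then*

$$\tilde f(y)\ge\mu+\lambda d(d-\gamma^*)\quad\text{for all } y\in D \text{ with } d:=\|y-x^*\|>\gamma^*. \tag{3.2}$$

*Proof* Choose $x_k\in D$ with $x_k\to x^*$ and $\lim_k\tilde f(x_k)\le\mu$. Put $d_k:=\|y-x_k\|$. For large $k$ we have $d_k>\gamma^*$ and $\|x_k-x^*\|\le\gamma^*/2$. With $\tau_k:=\gamma^*/(2d_k)$, the point $z_k:=(1-\tau_k)x_k+\tau_ky$ is at distance $\gamma^*/2$ from $x_k$, so it lies in $\bar B(x^*,\gamma^*)\cap D$. By (2.3) with $t=\tau_k$,

$$\mu\le\tilde f(z_k)\le(1-\tau_k)\tilde f(x_k)+\tau_k\big(\tilde f(y)-\lambda d_k(d_k-\gamma^*)\big).$$

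Letting $k\to\infty$ gives $\mu\le(1-\tau)\mu+\tau\big(\tilde f(y)-\lambda d(d-\gamma^*)\big)$ with $\tau=\gamma^*/(2d)>0$. This is (3.2). □

The remaining parts of the theorem now follow in turn.

**Proposition 3.2** *If $x^*\in D$ satisfies (3.1), then $\mu=\inf_D\tilde f$. Consequently, (B) holds.*

*Proof* We have $\tilde f\ge\mu$ on $\bar B(x^*,\gamma^*)\cap D$ by definition, and on the rest of $D$ by (3.2). So $\mu=\inf_D\tilde f$, and (3.1) says that $x^*$ is a global infimizer. If $x^*$ is a $\gamma^*$-minimizer, then also $\tilde f(x^*)=\mu=\inf_D\tilde f$. □

**Proposition 3.3** *Any two global infimizers $x^*$ and $y^*$ of $(\tilde P)$ satisfy $\|y^*-x^*\|\le\gamma^*$.*

*Proof* If $\|y^*-x^*\|>\gamma^*$, letting $y\to y^*$ in (3.2) gives $\liminf_{y\to y^*}\tilde f(y)>\mu\ge\inf_D\tilde f$, a contradiction. □

**Proposition 3.4** *If $x^*$ is a minimizer of $(P)$, then*

$$\tilde f(y)-\tilde f(x^*)\ge\lambda\big(\|y-x^*\|^2-\gamma^{*2}/4\big)\quad\text{for all } y\in D, \tag{3.3}$$

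*and every global infimizer $\tilde x^*$ of $(\tilde P)$ satisfies $\|\tilde x^*-x^*\|\le\gamma^*/2$.*

*Proof* The zero perturbation is bounded by every positive number. Hence Proposition 3.1 applies to $f$ itself, with $\mu=f(x^*)$ and with any $\delta>0$ in place of $\gamma^*$. Letting $\delta\to0$ in (3.2) gives

$$f(y)-f(x^*)\ge\lambda\|y-x^*\|^2\quad\text{for all } y\in D,$$

the case $y=x^*$ being trivial. Adding $p(y)-p(x^*)\ge-2s=-\lambda\gamma^{*2}/4$ yields (3.3). As $y\to\tilde x^*$, the left-hand side of (3.3) has lower limit $\inf_D\tilde f-\tilde f(x^*)\le0$. Thus $\|\tilde x^*-x^*\|^2\le\gamma^{*2}/4$. □

This completes the proof of the theorem.

Inequality (3.2) cannot be improved, as an example of Phu and Pho (2010) shows. Take $D=\mathbb R$ and $f(x)=\lambda x^2$, with $p(x)=s$ for $|x|<\gamma^*/2$ and $p(x)=-s$ otherwise. Then $\tilde f\ge s$, with equality at $\pm\gamma^*/2$. For $x^*=-\gamma^*/2$ and $y=x^*+d$ with $d>\gamma^*$,

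$$\tilde f(y)=\lambda(d-\gamma^*/2)^2-s=s+\lambda d(d-\gamma^*),$$

so (3.2) holds with equality. The two global minimizers $\pm\gamma^*/2$ also attain the bounds in (C) and (D).

## 4 Support property and optimality conditions

The applications in Phu and Pho (2010, Propositions 4.1–4.3) follow quickly from Proposition 3.4. The first is their rough support property. Our version does not need their enlargement of the radius by an $\varepsilon>0$.

**Proposition 4.1** *Let $D=\mathbb R^n$, $x^*\in\mathbb R^n$ and $g(x):=\tilde f(x)-(2Ax^*+b)^Tx$. Then*

$$\inf_{B(x^*,\gamma^*/2)}g=\inf_{\mathbb R^n}g.$$

*If $p$ is lower semicontinuous, this infimum is attained in $\bar B(x^*,\gamma^*/2)$.*

*Proof* The quadratic function $g-p$ has matrix $A$ and minimizer $x^*$. So (3.3), applied to $g$, gives $g(y)\ge g(x^*)$ whenever $\|y-x^*\|\ge\gamma^*/2$. This proves the equality. If $p$ is lower semicontinuous, then so is $g$, and it attains its minimum on the compact set $\bar B(x^*,\gamma^*/2)$. □

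Now let

$$D=\{x\in\mathbb R^n\mid c_i^Tx\le\beta_i,\ 1\le i\le m\}, \tag{4.1}$$

where $c_i\in\mathbb R^n$ and $\beta_i\in\mathbb R$. By the Karush–Kuhn–Tucker theorem for affine constraints (Rockafellar 1970, Section 28), a point $x^*\in D$ minimizes $f$ on $D$ if and only if there are $\nu_1,\dots,\nu_m\ge0$ with

$$2Ax^*+b+\sum_{i=1}^m\nu_ic_i=0,\qquad \nu_i(c_i^Tx^*-\beta_i)=0\quad(1\le i\le m). \tag{4.2}$$

**Proposition 4.2** *Let $D$ be given by (4.1), and let $\lambda_{\max}$ be the largest eigenvalue of $A$.*

(a) *If $x^*\in D$ satisfies (4.2) for some $\nu_i\ge0$, then $\bar B(x^*,\gamma^*/2)\cap D$ contains a global infimizer of $(\tilde P)$.*

(b) *If $\tilde x^*$ is a global infimizer of $(\tilde P)$, then there are $\nu_i\ge0$ such that*

$$\Big\|2A\tilde x^*+b+\sum_{i=1}^m\nu_ic_i\Big\|\le\lambda_{\max}\gamma^*,$$

*and $\nu_i=0$ whenever $c_i^T\tilde x^*<\beta_i-\gamma^*\|c_i\|/2$.*

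*Proof* (a) By (3.3), $\tilde f$ has a minimizing sequence in the compact set $\bar B(x^*,\gamma^*/2)\cap D$. Any cluster point of it is a global infimizer.

(b) Here we follow Phu and Pho. Since $f$ is continuous and coercive and $D$ is closed, $(P)$ has a minimizer $x^*$. Take its multipliers from (4.2). By Proposition 3.4, $\|\tilde x^*-x^*\|\le\gamma^*/2$. The vector to be estimated equals $2A(\tilde x^*-x^*)$, so its norm is at most $\lambda_{\max}\gamma^*$. If $c_i^T\tilde x^*<\beta_i-\gamma^*\|c_i\|/2$, then $c_i^Tx^*<\beta_i$, and (4.2) forces $\nu_i=0$. □

## 5 Concluding remarks

The proofs of Propositions 2.1–3.4 use only two properties of $f$: the inequality between the outer terms of (2.4), and the finiteness of the quantities in (3.1). They therefore apply unchanged when $D$ is a convex subset of a real normed space and $f:D\to\mathbb R$ is bounded below and satisfies that inequality with some $\lambda>0$.

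For example, the quadratic function of this paper satisfies it with $\lambda=1$ in the norm $\sqrt{x^TAx}$. In that norm, (D) becomes $(\tilde x^*-x^*)^TA(\tilde x^*-x^*)\le2s$. For results in which balls are replaced by sets adapted to $A$, see Phu and Pho (2012).

## References

Abdikarimova A, Mahran A, Richtárik P (2026) Convergence guarantees for the broximal point method under perturbations. arXiv:2611.01933

Bonnans JF, Shapiro A (2000) Perturbation analysis of optimization problems. Springer, New York

Hu TC, Klee V, Larman D (1989) Optimization of globally convex functions. SIAM J Control Optim 27: 1026–1047

Phu HX (2003) Strictly and roughly convexlike functions. J Optim Theory Appl 117: 139–156

Phu HX (2007) Outer γ-convexity and inner γ-convexity of disturbed functions. Vietnam J Math 35: 107–119

Phu HX (2010) Minimizing convex functions with bounded perturbations. SIAM J Optim 20: 2709–2729

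Phu HX, An PT (1999) Outer γ-convexity in normed linear spaces. Vietnam J Math 27: 323–334

Phu HX, Pho VM (2010) Global infimum of strictly convex quadratic functions with bounded perturbations. Math Methods Oper Res 72. doi:10.1007/s00186-010-0324-3

Phu HX, Pho VM (2012) Some properties of boundedly perturbed strictly convex quadratic functions. Optimization 61. doi:10.1080/02331931003746114

Polyak BT (1966) Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Soviet Math Dokl 7: 72–75

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
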